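# Correlated Gradient Noise Can Take Muon Far Below Square-Root Batch-Size Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian gradient noise, the learning rate that preserves SignSGD's expected progress per sample scales with batch size at an exponent between $1/2$ and $1$. Dang, Wen, and Malladi (2026) use this range to explain the behavior of Muon. We study the range for Muon itself, with exact orthogonalization, fixed momentum, no weight decay, and additive Gaussian noise. On $n\times n$ matrices, we show: (1) noise with covariance of rank $d\le n$ allows exponents down to $1-d/2$, a limit that is sharp at every nonzero gradient, and (2) over all covariances, whose rank can reach $n^2$, the smallest exponent across a doubling or more is $1-\Theta(n)$. On any bounded range of batch sizes, large enough matrices approximately realize every continuous rule $\eta(B)$ with $\eta(B)/B$ nonincreasing. These constructions use correlated, ill-conditioned noise. For Kronecker-factored or entrywise independent noise, the square-root bound holds up to a factor $4n^2$. Finally, we give a $2\times2$ noisy quadratic whose tuned learning rate and loss stay constant, up to fixed factors, for batch sizes up to the cube root of the sample budget. There, square-root scaling to a $\kappa$ times larger batch multiplies the loss by $\Omega(\kappa)$.

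## 1 Introduction

A batch-size scaling rule predicts the learning rate at one batch size from its value at another. Dang et al. (2026) test hundreds of such rules for Muon (Jordan et al., 2024) and find that the best rule varies with the task. To explain this, they replace Muon by its $1\times1$ case, SignSGD with momentum, and compute the learning rate that preserves expected movement per sample. The result is square-root scaling when noise dominates and linear scaling when signal dominates.

In this account, the two standard rules bracket everything that a direction can require. Orthogonalization couples the entries of a matrix, however, so we ask:

> ***Q1:** Which scaling exponents can Muon require on matrices larger than $1\times1$?*

We answer this for exact orthogonalization, fixed momentum, no weight decay, and additive Gaussian noise (Table 1). The linear end of the range always holds. The square-root end is the rank-one case of a general bound $1-d/2$, where $d$ is the rank of the noise covariance. On $n\times n$ matrices, this bound is sharp for every nonzero gradient and every $d\le n$ (Theorem 3.1). Doubling the batch can therefore multiply Muon's expected progress per step by nearly $2^{n/2}$. For SignSGD the factor is at most $\sqrt2$.

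Our construction makes one entry of the Muon update act as a sign update whose noise is a Schur complement of the Gaussian noise matrix. This effective noise can be far from Gaussian. We show that the construction is optimal up to a constant in the exponent (Theorem 3.2). As the matrix grows, it approximates every continuous rule for which $\eta(B)/B$ is nonincreasing (Theorem 3.3). Noise with independent rows cannot produce the exponential effect (Theorem 4.1).

| Update and Gaussian noise | Supremum of $A(\kappa B)/A(B)$ | Infimum of the exponent |
|---|---|---|
| SignSGD (from Dang et al., 2026) | $\sqrt\kappa$ | $1/2$ |
| Muon, covariance rank $d\le n$ | $\kappa^{d/2}$ | $1-d/2$ |
| Muon, any covariance | between $\kappa^{n/2}$ and $(32\kappa)^{2n}$ | $1-\Theta(n)$ for $\kappa\ge2$ |
| Muon, independent rows | at most $4n^2\sqrt\kappa$ | at least $1/2-\log_\kappa(4n^2)$ |

**Table 1: The range of scaling exponents on $n\times n$ matrices.** Here $A(B)$ is the expected first-order progress per step and unit learning rate (Definition 2).

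Preserving movement differs from minimizing the final loss, which raises a second question:

> ***Q2:** Do exponents below $1/2$ also govern complete training runs?*

For small learning rates, the same exponents determine how many samples Muon needs to reach a target loss (Proposition 5.1). For $n=2$, the extreme exponent $1-n/2=0$ also survives tuning. We give a noisy quadratic on which an unchanged learning rate is optimal up to a constant over a polynomial range of batch sizes. Square-root and linear scaling lose factors $\Omega(\kappa)$ and $\Omega(\kappa^2)$ there (Theorem 5.2). Dang et al. also observe both rules losing to unchanged hyperparameters at their largest language-model batches.

Thus the SignSGD range cannot be extended to Muon without an assumption on how the noise is correlated across the matrix. Appendix A discusses related work.

## 2 Preliminaries

### 2.1 Muon on a Matrix Noisy Quadratic

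We use the Frobenius inner product on $\mathbb R^{m\times n}$ and write $\|\cdot\|_*$ for the nuclear norm. If $Y=U\operatorname{diag}(\sigma_i)V^\top$ is a compact singular value decomposition, then $\operatorname{Orth}(Y)=UV^\top$.

**Definition 1 (Muon on a matrix noisy quadratic).** Let $L$ be a positive semidefinite quadratic form on $\mathbb R^{m\times n}$. Let $Z_0,Z_1,\dots$ be independent copies of a centered Gaussian matrix $Z$ whose vectorization has covariance $\Sigma$. Fix $\mu\in[0,1)$ and $\omega\in[0,1]$. At batch size $B$, starting from $M_0=0$,

$$
\begin{aligned}
G_t&=\nabla L(W_t)+Z_t/\sqrt B, & M_{t+1}&=\mu M_t+(1-\mu)G_t,\\
\widetilde M_t&=\omega M_{t+1}+(1-\omega)G_t, & W_{t+1}&=W_t-\eta\operatorname{Orth}(\widetilde M_t).
\end{aligned}
$$

Unrolling the momentum gives $\widetilde M_t=\sum_{j\le t}\alpha_jG_{t-j}$, where $\alpha_0=1-\omega\mu>0$ and $\alpha_j=\omega(1-\mu)\mu^j$ for $j\ge1$. These weights sum to one. We write $\nu=\sum_j\alpha_j^2$ and $b=\sum_jj\alpha_j$.

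### 2.2 Movement-Preserving Scaling Rules

At a fixed parameter value with gradient $G$, the stationary law of $\widetilde M_t$ is that of $G+\sqrt{\nu/B}\,Z$.

**Definition 2 (Response and scaling exponent).** For $G\ne0$ and real $B>0$, the *response* is

$$
A(B)=\mathbb E\big\langle G,\operatorname{Orth}\big(G+\sqrt{\nu/B}\,Z\big)\big\rangle .
$$

The first-order loss decrease per sample is $\eta A(B)/B$. The *movement-preserving rule* keeps it fixed by taking $\eta(B)\propto B/A(B)$. For $\kappa>1$, its *exponent* is

$$
p(B,\kappa)=\log_\kappa\frac{\eta(\kappa B)}{\eta(B)}=1-\log_\kappa\frac{A(\kappa B)}{A(B)} .
$$

For $1\times1$ matrices, this is the movement ansatz of Dang et al. In that case $A(B)$ is a multiple of $\operatorname{erf}(\gamma\sqrt B)$ for some $\gamma>0$, and concavity of $\operatorname{erf}$ on $[0,\infty)$ gives $p\in[1/2,1]$. The response of SignSGD on a larger matrix is a sum of such terms. Its exponent therefore lies in $[1/2,1]$ for every $\Sigma$.

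## 3 Noise Rank and Matrix Size Set the Range of Exponents

### 3.1 Each Noise Dimension Can Lower the Exponent by One Half

**Theorem 3.1.** Let $G\in\mathbb R^{m\times n}$ be nonzero.

**(a)** If $\operatorname{rank}\Sigma\le d$, then $1-d/2\le p(B,\kappa)\le1$ for all $B>0$ and $\kappa>1$.

**(b)** Let $1\le d\le\min(m,n)$, $0<B_0<B_1$, and $\varepsilon>0$. There are a covariance $\Sigma$ of rank $d$ and a constant $\gamma>0$ such that

$$
\left|\frac{A(B)}{\gamma B^{d/2}}-1\right|\le\varepsilon\qquad\text{for all }B\in[B_0,B_1].
$$

The same inequality holds throughout a neighborhood of $(G,\Sigma)$, and hence for some positive definite covariances.

**The construction.** Work in the singular bases of $G$, scaled so that its largest singular value is $G_{11}=1$. For independent standard Gaussians $w\in\mathbb R$ and $z\in\mathbb R^{d-1}$, with $z$ padded by zeros, take a multiple of

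$$
Z=\begin{pmatrix}-w&\Lambda z^\top\\ \Lambda z&\Lambda^2wI\end{pmatrix}. \tag{1}
$$

As $\Lambda\to\infty$, noise overwhelms the lower block, which then contributes nothing on average. The upper left entry of $\operatorname{Orth}(tG+Z)$ tends to

$$
\operatorname{sign}\Big(t-\frac{w^2+|z|^2}{w}\Big).
$$

The signal decides this sign only when all $d$ Gaussian variables are small at once. That event has probability of order $t^d$, and $t$ is proportional to $\sqrt B$. Appendix C gives the proof.

**Consequence for scaling rules.** On $n\times n$ matrices, zero noise requires the multiplier $\kappa$, while (1) requires a multiplier close to $\kappa^{1-n/2}$. Any multiplier chosen independently of $\Sigma$ therefore has a worst-case error factor of at least $\kappa^{n/4}$. For SignSGD, the multiplier $\kappa^{3/4}$ is always within a factor $\kappa^{1/4}$.

### 3.2 The Exponent Saturates at the Order of the Width

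A covariance can have rank $mn$, so Theorem 3.1 leaves room for exponents as low as $1-mn/2$. The next result shows that the limit is linear in the side lengths.

**Theorem 3.2.** For every nonzero $G\in\mathbb R^{m\times n}$, every $\Sigma$, every $B>0$, and every $\kappa\ge1$,

$$
A(\kappa B)\le(32\kappa)^{m+n}A(B).
$$

If $G=I_n$ and the noise matrices are symmetric, then $A(\kappa B)\le n^24^{n-1}\kappa^{n/2}A(B)$.

For square matrices and $\kappa\ge2$, the infimum of the exponent thus lies between $1-12n$ and $1-n/2$. The noise (1) is symmetric, so the power $\kappa^{n/2}$ in the second bound is exact.

The proof, in Appendix D, generalizes the error function. It writes the response as a positive mixture of integrals $\int_0^{\sqrt B}e^{-\beta\tau^2}|P(\tau)|\,d\tau$, where $P$ is a polynomial of degree less than $2(m+n)$. SignSGD corresponds to constant $P$.

### 3.3 Linear Scaling Is the Only Constraint Shared by All Widths

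By Theorem 3.1(a), the movement-preserving rule always has $\eta(B)/B$ nonincreasing. Large matrices impose no further restriction.

**Theorem 3.3.** Let $0<B_0<B_1$. Let $\eta:[B_0,B_1]\to(0,\infty)$ be continuous with $\eta(B)/B$ nonincreasing, and let $\varepsilon>0$. There is an integer $n_0$ with the following property. For every nonzero $G$ with $\min(m,n)\ge n_0$, some positive definite $\Sigma$ and some $\gamma>0$ satisfy

$$
\left|\frac{\eta(B)A(B)}{\gamma B}-1\right|\le\varepsilon\qquad\text{for all }B\in[B_0,B_1].
$$

For example, the rule can follow square-root scaling at every tested batch size and then drop a thousandfold at the next doubling.

## 4 Independent Rows Restore the Square-Root Bound up to a Polynomial Factor

Common noise models exclude the correlations in (1). If the entries of $Z$ are independent, so are its rows. If the noise is Kronecker-factored, meaning $Z=C_1XC_2$ with $X$ standard Gaussian, then its rows are independent in an eigenbasis of $C_1C_1^\top$.

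**Theorem 4.1.** Suppose that the rows of $UZ$ are independent for some orthogonal matrix $U$. Each row may have its own arbitrary covariance. Then, for every nonzero $G\in\mathbb R^{m\times n}$, $B>0$, and $\kappa\ge1$,

$$
A(\kappa B)\le4m^2\sqrt\kappa\,A(B).
$$

The factor $4m^2$ does not depend on the conditioning of the noise. Unequal variances alone therefore cannot make one doubling worth a factor exponential in the width. Appendix E gives the proof.

## 5 The New Exponents Appear in Training

### 5.1 The Response Determines the Samples Needed at Small Learning Rates

Let $E_{11}$ be the matrix whose only nonzero entry is a one in the upper left corner.

**Proposition 5.1.** Let $L(W)=W_{11}^2/2$, let $W_0=E_{11}$, and let $\Sigma$ be positive definite. Let $A$ be the response at $G=E_{11}$. For $K>1$, let $T_\eta(B)$ be the number of samples used when the loss first falls to $L(W_0)/K$ or below. Then, almost surely,

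$$
\lim_{\eta\to0}\eta\,T_\eta(B)=B\int_{K^{-1/2}}^1\frac{dx}{A(Bx^2)} .
$$

For square matrices, apply Theorem 3.1(b) with $d=n$ on $[B_0/K,B_1]$. The limit is then proportional to $B^{1-n/2}$ on $[B_0,B_1]$, up to an arbitrarily small relative error. In this regime, reaching the same loss with the same data requires $\eta\propto B^{1-n/2}$.

### 5.2 An Unchanged Learning Rate Can Beat Both Standard Rules After Tuning

We now use (1) with $n=2$ and $\Lambda=1$. Write a $2\times2$ matrix as

$$
W=xI+x'\begin{pmatrix}0&1\\-1&0\end{pmatrix}+\Gamma(y),\qquad \Gamma(y)=\begin{pmatrix}-y_1&y_2\\y_2&y_1\end{pmatrix}.
$$

For a sample budget $T$, set

$$
L(W)=x^2+x'^2+T^{-2}|y|^2,\qquad Z=\Gamma(z),\qquad W_0=x_0I,
$$

where $z\sim\mathcal N(0,I_2)$ and $x_0\sim\mathcal N(0,1)$ is independent of the noise. In an orthonormal basis of matrices, this is a noisy quadratic model as defined by Dang et al. Its curvatures are $(1,1,T^{-2},T^{-2})$ and its noise variances are $(0,0,2,2)$. Their SignSGD analysis assigns linear scaling to the first two directions and square-root scaling to the last two.

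Let $\mathcal R(B,\eta)=\mathbb EL(W_{T/B})$.

**Theorem 5.2.** Fix $\mu$, $\omega$, and $K\ge1$. There are constants $c=c(\mu,\omega)>0$ and $C=C(\mu,\omega,K)$ such that, for every $T$ and every divisor $B\le T^{1/3}$ of $T$:

**(a)** $\mathcal R(B,\eta)\ge c\min\{1,\ \eta^2+(\eta T)^{-2}\}$ for every $\eta>0$.

**(b)** $\mathcal R(B,\eta)\le C/T$ whenever $1/K\le\eta\sqrt T\le K$.

Moreover, $\mathcal R(B,\eta)\ge c'\min\{1,\eta^2\}$ for all $\mu$ and $\omega$, with an absolute constant $c'>0$.

For large $T$, the tuned loss is therefore $\Theta(1/T)$ at each of these batch sizes. Every learning rate whose loss is within a factor two of the best is $\Theta(T^{-1/2})$.

Now transfer such a learning rate to a $\kappa$ times larger batch in this range. Leaving it unchanged costs at most a constant factor. Multiplying it by $\kappa^p$, with $0<p\le1$, costs a factor $\Omega(\kappa^{2p})$ even if the rule also changes the momentum. This covers both rules derived by Dang et al.

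**Limitations.** The covariances in Section 3 depend on the gradient and on the range of batch sizes, and they become ill-conditioned as $\varepsilon\to0$. We do not claim that they describe language-model gradients. We also do not treat finite Newton–Schulz iterations or momentum retuned at each batch size. Two quantitative questions remain open. For general square matrices, we locate the worst power of $\kappa$ only between $n/2$ and $2n$. We also do not know whether the factor $4m^2$ in Theorem 4.1 can be made independent of $m$.

# Appendix

**Appendix roadmap.**

- Appendix A discusses related work.
- Appendix B proves basic properties of the response, including Theorem 3.1(a).
- Appendix C gives the constructions for Theorems 3.1(b) and 3.3.
- Appendices D and E prove Theorems 3.2 and 4.1.
- Appendix F proves the results on training runs.

## A Related Work

**Scaling rules.** Malladi et al. (2022) derive square-root scaling for Adam from a diffusion approximation. Shulgin et al. (2026) derive it for Muon-type methods at fixed momentum by minimizing a convergence bound. The closest work is Dang et al. (2026), from which we take the movement criterion and the question of its range. Their analysis builds on the noisy quadratic model of Zhang et al. (2019). Our results agree with their SignSGD calculation and measure how far it extends to matrices. The error-function drift of SignSGD also appears in Compagnoni et al. (2025).

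**Tuned learning rates.** Li et al. (2024) show that the best one-step learning rate of a sign-based method can fall as the batch grows. A tuned exponent below $1/2$ is therefore not new in itself. Theorem 5.2 concerns the terminal loss of Muon, keeps both the tuned rate and the tuned loss constant in order, and bounds the cost of the standard rules from below.

**Muon under gradient noise.** Paquette et al. (2026) analyze Muon in a high-dimensional model and find linear and square-root learning-rate regimes. Chen et al. (2026) expand the mean polar update for weak signals and study how structured noise preconditions it. Xie (2026) studies noisy Muon near an optimum. Beneventano et al. (2026) obtain a critical batch size by linearizing the polar map. Gonon et al. (2026) reduce exact polar updates on an isotropic quadratic to sign dynamics on singular values. We are not aware of earlier bounds on $A(\kappa B)/A(B)$ that hold uniformly over Gaussian covariances.

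**Tools.** The block scaling $1,\Lambda,\Lambda^2$ is the seesaw scaling familiar from neutrino mass matrices. Writing rational functions as Schur complements is a standard idea from realization theory. Appendix D combines the Weyl integration formula with a classical Remez-type growth bound for polynomials.

## B Basic Properties of the Response

Define

$$
f(t)=\mathbb E\|tG+Z\|_*,\qquad a(t)=\mathbb E\langle G,\operatorname{Orth}(tG+Z)\rangle .
$$

Since $\operatorname{Orth}$ is invariant under positive scaling, $A(B)=a(\sqrt{B/\nu})$. The function $f$ is convex, and it is even because $Z$ and $-Z$ have the same law.

**Lemma B.1.** Let $G\ne0$ and $d=\operatorname{rank}\Sigma$. On $t>0$:

1. $a=f'$, and $a$ is positive and nondecreasing;
2. $a(t)/t^d$ is nonincreasing;
3. $a(t)$ is jointly continuous in $(t,G,\Sigma)$.

*Proof.* The matrix $\operatorname{Orth}(Y)$ is a subgradient of the nuclear norm at $Y$. Hence $a(t)$ is a subgradient of $f$ at $t$. Set

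$$
\varphi(Y)=\tfrac12\langle G,\operatorname{Orth}(Y+G)-\operatorname{Orth}(Y-G)\rangle .
$$

This function is bounded, and it is nonnegative by monotonicity of subgradients. It is positive near zero, since $\varphi(Y)\ge\|G\|_*-2\|Y\|_*$.

If $d=0$, then $a\equiv\|G\|_*$. Otherwise, let $\rho$ be the density of $Z$ on its $d$-dimensional support $V$. Symmetry of $Z$ gives

$$
a(t)=\mathbb E\varphi(Z/t)=t^d\int_V\varphi(Y)\rho(tY)\,dY .
$$

Thus $a$ is positive and continuous. A convex function with a continuous choice of subgradient is differentiable, which proves item 1. Item 2 holds because $\rho(tY)$ is nonincreasing in $t$.

For item 3, write the vectorized noise as $\Sigma^{1/2}$ times a standard Gaussian vector. This shows that $f$ is jointly continuous. For $0<h<t$, convexity gives

$$
\frac{f(t)-f(t-h)}h\le a(t)\le\frac{f(t+h)-f(t)}h .
$$

Take a limit in $(t,G,\Sigma)$, and then let $h\to0$ using item 1 at the limit point. ∎

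Items 1 and 2 give $1\le A(\kappa B)/A(B)\le\kappa^{d/2}$, which proves Theorem 3.1(a).

## C Constructions from Schur Complements

Let $\ell=\min(m,n)$. The map $\operatorname{Orth}$ commutes with orthogonal changes of basis and with padding by zeros. We may therefore place the noise on an $\ell\times\ell$ block and assume $G=\operatorname{diag}(g,G')$ with $g>0$.

### C.1 Reduction to a Sign Update

**Lemma C.1.** Let $X=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}$ be a centered Gaussian $\ell\times\ell$ matrix, with $X_{11}$ scalar and $X_{22}$ almost surely invertible. Put

$$
r=X_{11}-X_{12}X_{22}^{-1}X_{21},\qquad D_\Lambda=\operatorname{diag}(1,\Lambda,\dots,\Lambda).
$$

For the noise $Z=gD_\Lambda XD_\Lambda$, we have $a(t)\to g\Pr(|r|<t)$ as $\Lambda\to\infty$, uniformly on compact subsets of $(0,\infty)$.

*Proof.* The variable $r$ is odd and homogeneous of degree one in $X$. It is therefore symmetric. Polar coordinates for the underlying Gaussian vector show that it has no nonzero atoms.

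Fix $t>0$ and a sample with $X_{22}$ invertible and $t+r\ne0$. Let $Y_\Lambda=tG+Z$. The Schur complement of its lower block is

$$
g(t+X_{11})-\Lambda^2g^2X_{12}(\Lambda^2gX_{22}+tG')^{-1}X_{21},
$$

which tends to $g(t+r)$. For large $\Lambda$, the matrix $\operatorname{Orth}(Y_\Lambda)$ is thus orthogonal, with determinant $\operatorname{sign}(t+r)\operatorname{sign}\det X_{22}$.

Let $Q$ be a limit point of $\operatorname{Orth}(Y_\Lambda)$. Divide the polar decomposition of $Y_\Lambda$ by $g\Lambda^2$ and pass to the limit:

$$
\operatorname{diag}(0,X_{22})=Q\operatorname{diag}\big(0,(X_{22}^\top X_{22})^{1/2}\big).
$$

This determines the last $\ell-1$ columns of $Q$, so $Q=\operatorname{diag}(\pm1,\operatorname{Orth}X_{22})$. The determinant identifies the sign as $\operatorname{sign}(t+r)$. Bounded convergence and symmetry now give

$$
a(t)\to g\,\mathbb E\operatorname{sign}(t+r)+\langle G',\mathbb E\operatorname{Orth}X_{22}\rangle=g\Pr(|r|<t).
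$$

Monotone functions that converge pointwise to a continuous limit converge uniformly on compact sets. ∎

### C.2 Proof of Theorem 3.1(b)

Let $X$ be $\sigma$ times the matrix (1) with $\Lambda=1$. Its covariance has rank $d$, and $|r|=\sigma(w^2+|z|^2)/|w|$.

Put $\tau=t/\sigma$. The event $|r|<t$ is $w^2+|z|^2<\tau|w|$. This is a union of two disjoint balls of radius $\tau/2$ in $\mathbb R^d$, both within distance $\tau$ of the origin. For a constant $v_d>0$, it follows that

$$
e^{-\tau^2/2}v_d\tau^d\le\Pr(|r|<t)\le v_d\tau^d .
$$

The range $[B_0,B_1]$ corresponds to a compact interval of $t=\sqrt{B/\nu}$. Choose $\sigma$ so that $e^{-\tau^2/2}\ge1-\varepsilon/4$ on this interval, and set $\gamma=gv_d(\nu\sigma^2)^{-d/2}$. By Lemma C.1, a large $\Lambda$ gives $|A(B)/(\gamma B^{d/2})-1|\le\varepsilon/2$ throughout the range. Lemma B.1(3) and compactness extend the bound, with error $\varepsilon$, to a neighborhood of $(G,\Sigma)$. ∎

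### C.3 Proof of Theorem 3.3

Choose $\gamma_0>0$ so that $\gamma_0B/\eta(B)\le1$ on $[B_0,B_1]$. This function is positive, continuous, and nondecreasing. Hence there is a continuous distribution function $F$ on $[0,\infty)$ with $F(0)=0$ and

$$
F(\sqrt{B/\nu})=\gamma_0B/\eta(B)\qquad\text{on }[B_0,B_1].
$$

Let $w\sim\mathcal N(0,1)$. The quantile transform gives an odd measurable $\psi$ such that $|\psi(w)|$ has distribution function $F$.

**Approximation by rational functions.** The functions $w/(w^2+\beta^2)$, $\beta>0$, span a dense subspace of the odd functions in Gaussian $L^2$. To see this, suppose an odd $h$ is orthogonal to all of them. Push the finite signed measure $wh(w)e^{-w^2/2}dw$ on $(0,\infty)$ forward under $w\mapsto w^2$. Its Stieltjes transform vanishes on the negative axis. By analytic continuation and Stieltjes inversion, the measure is zero, so $h=0$.

After truncating $\psi$, we conclude that $\psi(w)$ is a limit in probability of finite sums $\sum_{i=1}^k\theta_iw/(w^2+\beta_i^2)$.

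**Realization as a Schur complement.** Fix such a sum. Let $u\sim\mathcal N(0,I_N/N)$ be independent of $w$, and define

$$
C_i=\begin{pmatrix}w&\beta_iu^\top\\-\beta_iu&wI_N\end{pmatrix},\qquad\text{so that}\qquad(C_i^{-1})_{11}=\frac w{w^2+\beta_i^2|u|^2}.
$$

Let $X_{11}=0$ and $X_{22}=\bigoplus_i(I_N\otimes C_i)$. Let $X_{21}$ stack $k$ copies of $u\otimes e_1$, and let $X_{12}^\top$ stack the vectors $-\theta_iu\otimes e_1$. The matrix $X$ is linear in $(w,u)$, hence centered Gaussian. Its block $X_{22}$ is invertible for $w\ne0$, and

$$
r=|u|^2\sum_{i=1}^k\frac{\theta_iw}{w^2+\beta_i^2|u|^2}.
$$

As $N\to\infty$, $|u|^2\to1$ in probability. Since $F$ is continuous, we can choose the sum and $N$ so that $\Pr(|r|<t)$ approximates $F(t)$ uniformly. In particular, we can make the relative error at most $\varepsilon/3$ on the required interval.

Set $n_0=1+kN(N+1)$. For $\ell>n_0$, extend $X_{22}$ by a block $wI$ and extend $X_{12},X_{21}$ by zeros. This leaves $r$ unchanged. Lemma C.1 gives the claim with $\gamma=g\gamma_0$ and error $2\varepsilon/3$. By Lemma B.1(3), adding a small multiple of the identity to $\Sigma$ keeps the error below $\varepsilon$. ∎

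## D The Upper Bound for Arbitrary Covariance

**Lemma D.1.** Let $P$ be a real polynomial of degree at most $j$, let $\beta\ge0$, and put $h(t)=\int_0^te^{-\beta\tau^2}|P(\tau)|\,d\tau$. For $t>0$ and $s\ge1$,

$$
h(st)\le(j+1)^24^js^{j+1}h(t).
$$

*Proof.* By rescaling, assume $t=1$. Write $K=(j+1)^24^js^{j+1}$.

Let $L_i$ be the Legendre polynomials shifted to $[0,1]$. They are orthogonal, with $\int_0^1L_i^2=1/(2i+1)$ and $|L_i|\le1$ on $[0,1]$. Their roots lie in $(0,1)$ and their leading coefficients are $\binom{2i}i\le4^i$. Hence $|L_i|\le(4s)^i$ on $[0,s]$.

The coefficient of $L_i$ in $P$ has magnitude at most $(2i+1)\int_0^1|P|$. Summing over $i\le j$ gives $\int_0^s|P|\le K\int_0^1|P|$. Therefore

$$
h(s)-h(1)\le e^{-\beta}\int_1^s|P|\le(K-1)e^{-\beta}\int_0^1|P|\le(K-1)h(1).\qquad∎
$$

*Proof of Theorem 3.2.* We express $a$ as a positive mixture of the functions in Lemma D.1.

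**Reduction to symmetric matrices.** The linear map $Y\mapsto\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$ doubles the nuclear norm, so it doubles $f$ and $a$. We may thus assume that $G$ and $Z$ are symmetric of size $N=m+n$. By Lemma B.1(3), we may also assume that $Z$ has a nondegenerate Gaussian density $\rho$ on the space $\mathrm{Sym}_N$ of symmetric matrices.

**Smoothing.** Let $\phi_\delta(\lambda)=\sqrt{\lambda^2+\delta^2}$ and $f_\delta(t)=\mathbb E\operatorname{tr}\phi_\delta(tG+Z)$. The function $f_\delta$ is even, and $f_\delta'(t)\to a(t)$ as $\delta\to0$ by bounded convergence. Hence

$$
a(t)=\lim_{\delta\to0}\int_0^tf_\delta''(\tau)\,d\tau .
$$

Let $(\lambda_i,v_i)$ be the eigenpairs of $\tau G+Z$, whose eigenvalues are almost surely distinct. The Daleckii–Krein formula (Bhatia, 1997, Section V.3) gives

$$
f_\delta''(\tau)=\mathbb E\Big[\sum_i\phi_\delta''(\lambda_i)(v_i^\top Gv_i)^2+\sum_{i\ne j}\frac{|\phi_\delta'(\lambda_i)-\phi_\delta'(\lambda_j)|}{|\lambda_i-\lambda_j|}(v_i^\top Gv_j)^2\Big]. \tag{2}
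$$

The bracket is at most $\|G\|_F^2/\delta$, which justifies differentiating under the expectation.

**Separating one or two eigenvalues.** The Weyl integration formula (Anderson et al., 2010, Section 4.1) states that, for measurable $\Phi\ge0$,

$$
\int_{\mathrm{Sym}_N}\Phi(Y)\,dY=C_N\int_{O(N)}\int_{\mathbb R^N}\Phi(O\operatorname{diag}(\lambda)O^\top)\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda\,dO,
$$

where $dO$ is Haar measure. Apply it to (2). By permutation symmetry, the two sums are multiples of their terms with indices $1$ and $(1,2)$. These terms involve only the first $k=1$ or $k=2$ eigenpairs.

Replace $O$ by $O\operatorname{diag}(I_k,O')$ and average over $O'\in O(N-k)$. The same formula in dimension $N-k$ then recombines $O'$ and the other eigenvalues into a matrix $X\in\mathrm{Sym}_{N-k}$. For $\lambda\in\mathbb R^k$, define

$$
J_k(O,\tau,\lambda)=\int_{\mathrm{Sym}_{N-k}}\prod_{i=1}^k|\det(X-\lambda_iI)|\;\rho\big(O\operatorname{diag}(\lambda,X)O^\top-\tau G\big)\,dX .
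$$

If $N=k$, the integral and determinants are omitted. With $G^O=O^\top GO$ and positive constants $c_1,c_2$, we obtain

$$
\begin{aligned}
f_\delta''(\tau)={}&c_1\iint(G^O_{11})^2\,\phi_\delta''(\lambda)\,J_1(O,\tau,\lambda)\,d\lambda\,dO\\
&+c_2\iint(G^O_{12})^2\,|\phi_\delta'(\lambda_1)-\phi_\delta'(\lambda_2)|\,J_2(O,\tau,\lambda)\,d\lambda\,dO .
\end{aligned}
$$

The Jacobian factor $|\lambda_1-\lambda_2|$ has cancelled the denominator in (2).

**Removing the smoothing.** Each $J_k$ is continuous and has Gaussian decay in $\lambda$, uniformly in $O$ and $\tau\in[0,t]$. The kernel $\phi_\delta''/2$ is an approximate identity. The bounded function $|\phi_\delta'(\lambda_1)-\phi_\delta'(\lambda_2)|$ tends almost everywhere to $2\cdot\mathbf 1\{\lambda_1\lambda_2<0\}$. Take the limit, and substitute $\lambda=\tau u$ in the second term:

$$
\begin{aligned}
a(t)={}&2c_1\int(G^O_{11})^2\int_0^tJ_1(O,\tau,0)\,d\tau\,dO\\
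&+2c_2\int(G^O_{12})^2\int_{u_1u_2<0}\int_0^t\tau^2J_2(O,\tau,\tau u)\,d\tau\,du\,dO .
\end{aligned} \tag{3}
$$

**Completing the square.** Fix $O$ and $u$, with $u=0$ when $k=1$. The argument of $\rho$ in $J_k(O,\tau,\tau u)$ is linear in $(\tau,X)$ and injective in $X$. The density therefore equals a constant times

$$
\exp\big(-\beta\tau^2-Q(X-\tau X_0)\big).
$$

Here $\beta\ge0$, the positive definite quadratic form $Q$, and the matrix $X_0$ do not depend on $\tau$.

Substitute $X=X'+\tau X_0$. For fixed $X'$, each factor $\det(X'+\tau(X_0-u_iI))$ is a polynomial in $\tau$ of degree at most $N-k$. By Tonelli's theorem, (3) is a positive mixture of the functions in Lemma D.1, with mixing measure independent of $t$. The degrees are at most $N-1$ in the first term and $2+2(N-2)=2N-2$ in the second.

Lemma D.1 with $s=\sqrt\kappa$, together with $(2N-1)^2\le2^{N+4}$, gives

$$
\frac{A(\kappa B)}{A(B)}\le(2N-1)^216^{N-1}\kappa^{N-1/2}\le(32\kappa)^N .
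$$

If $G=I_n$ and $Z$ is a symmetric matrix, run the argument directly with $N=n$. Then $G^O_{12}=0$, so only degrees up to $n-1$ occur. This gives the second bound. ∎

## E The Upper Bound for Independent Rows

*Proof of Theorem 4.1.* Replacing $(G,Z)$ by $(UG,UZ)$, we may assume $U=I$. Let $G^{(i)}$ keep row $i$ of $G$ and set the other rows to zero. Define

$$
\Delta(t)=f(t)-f(0),\qquad\Delta_i(t)=\mathbb E\|tG^{(i)}+Z\|_*-f(0).
$$

**A signal in one row.** Let $y^\top$ be row $i$ of $Y=tG^{(i)}+Z$, and let $Z'$ consist of the other rows. Use the identity $\sigma=\pi^{-1}\int_0^\infty\log(1+\sigma^2/u^2)\,du$ for each singular value. The matrix determinant lemma then gives

$$
\|Y\|_*=\|Z'\|_*+\frac1\pi\int_0^\infty\log(1+y^\top R_uy)\,du,\qquad R_u=(u^2I+Z'^\top Z')^{-1}.
$$

We also have $\log(1+x)=\int_0^\infty(1-e^{-\lambda x})e^{-\lambda}\,d\lambda/\lambda$ for $x\ge0$.

Given $Z'$, the vector $y$ is Gaussian with fixed covariance and mean proportional to $t$. Completing the square gives

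$$
\mathbb E\big[e^{-\lambda y^\top R_uy}\mid Z'\big]=C e^{-\beta t^2},
$$

where $C\in(0,1]$ and $\beta\ge0$ do not depend on $t$. The function $1-Ce^{-\beta t^2}$ is nonnegative and concave in $t^2$. By Tonelli's theorem, $\Delta_i$ is concave in $t^2$. Since $\Delta_i(0)=0$,

$$
\Delta_i(st)\le s^2\Delta_i(t)\qquad\text{for }s\ge1. \tag{4}
$$

**Combining the rows.** Let $D$ be the diagonal matrix that flips the sign of every row except row $i$. Then $DZ$ has the law of $Z$, and $G^{(i)}=(G+DG)/2$. Convexity and orthogonal invariance give $\Delta_i(t)\le\Delta(t)$.

The matrix $G$ is the average of the matrices $mG^{(i)}$. Convexity and (4) therefore give

$$
\Delta(2st)\le\frac1m\sum_i\Delta_i(2mst)\le4m^2s^2\Delta(t).
$$

Finally, $\Delta$ is nonnegative and convex with derivative $a$. Thus $st\,a(st)\le\Delta(2st)$ and $\Delta(t)\le t\,a(t)$. It follows that $a(st)\le4m^2s\,a(t)$. Take $s=\sqrt\kappa$. ∎

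## F Proofs for Training Runs

Both proofs use a bound on the momentum lag. Suppose a real sequence satisfies $|x_{t+1}-x_t|\le\eta$. Let $q_t=\sum_{j\le t}\alpha_jx_{t-j}$ and $\sigma_t=\sum_{j\le t}\alpha_j\in[\alpha_0,1]$. Then

$$
|q_t-\sigma_tx_t|\le b\eta. \tag{5}
$$

### F.1 Proof of Proposition 5.1

Let $x_t=(W_t)_{11}$. Then $\widetilde M_t=q_tE_{11}+\xi_t$, where $\xi_t=B^{-1/2}\sum_{j\le t}\alpha_jZ_{t-j}$ does not depend on $\eta$. This sequence differs from a stationary ergodic sequence by a term that tends to zero. Almost surely, its empirical law converges weakly to the law $\Pi$ of $\sqrt{\nu/B}\,Z$.

Fix such a sample path. For each $s>0$, the measures $\eta\sum_{t<s/\eta}\delta_{(\eta t,\xi_t)}$ then converge weakly, as $\eta\to0$, to $\mathrm{Leb}_{[0,s]}\otimes\Pi$.

The linear interpolations $x^\eta(\eta t)=x_t$ are $1$-Lipschitz. Let $x$ be any locally uniform limit point. By (5) and $\sigma_t\to1$, the measures $\eta\sum_{t<s/\eta}\delta_{\widetilde M_t}$ converge along this subsequence. Their limit is the image of $\mathrm{Leb}_{[0,s]}\otimes\Pi$ under $(u,\xi)\mapsto x(u)E_{11}+\xi$.

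Since $\Sigma$ is positive definite, this limit is carried by full-rank matrices, where $\operatorname{Orth}$ is continuous. Summing the updates and passing to the limit gives

$$
x(s)=1-\int_0^s\mathbb E\big[\operatorname{Orth}\big(x(u)E_{11}+\sqrt{\nu/B}\,Z\big)_{11}\big]\,du .
$$

While $x>0$, this reads $x'=-A(Bx^2)$, where $A$ is continuous and positive. Every limit point therefore decreases strictly through $K^{-1/2}$ at time $\int_{K^{-1/2}}^1dx/A(Bx^2)$. The rescaled hitting times converge to this value. Each step uses $B$ samples, which gives the claim. ∎

### F.2 Proof of Theorem 5.2

Let $S=T/B$. We have $\Gamma(\xi)^2=|\xi|^2I$, and $qI+\Gamma(\xi)$ has eigenvalues $q\pm|\xi|$. Hence

$$
\operatorname{Orth}(qI+\Gamma(\xi))=\begin{cases}\operatorname{sign}(q)I&\text{if }|\xi|<|q|,\\ \Gamma(\xi)/|\xi|&\text{if }|\xi|>|q|.\end{cases}
$$

The iterates thus have the form $x_tI+\Gamma(y_t)$, with gradient $x_tI+T^{-2}\Gamma(y_t)$. The input to $\operatorname{Orth}$ is $q_tI+\Gamma(\xi_t)$, where

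$$
\xi_t=\frac{\alpha_0z_t+\zeta_t}{\sqrt B}+T^{-2}\sum_{j\le t}\alpha_jy_{t-j},\qquad\zeta_t=\sum_{j=1}^t\alpha_jz_{t-j}.
$$

Ties have probability zero. Call step $t$ a *move* if $|\xi_t|<|q_t|$. A move changes $x$ by $-\eta\operatorname{sign}(q_t)$, and every other step leaves $x$ fixed. Also $|y_t|\le\eta t$.

**Large learning rates.** As Dang et al. observe for SignSGD, $x_t$ stays in $x_0+\eta\mathbb Z$. Therefore

$$
\mathcal R(B,\eta)\ge\mathbb E\operatorname{dist}(x_0,\eta\mathbb Z)^2\ge c'\min\{1,\eta^2\}. \tag{6}
$$

For $\eta\le1$, the last step holds because full periods of the lattice cover at least half of $[0,1]$, where the density of $x_0$ is bounded below. For $\eta>1$, use the event $x_0\in[1/4,1/2]$. This proves the final statement of the theorem.

**Small learning rates.** Let $\eta\le\delta\le1$. Given the past, $\xi_t$ is Gaussian with covariance $\alpha_0^2I_2/B$. A move therefore has conditional probability at most $Bq_t^2/(2\alpha_0^2)$. If $|x_t|\le3\delta$, then $|q_t|\le(3+b)\delta$ by (5). The expected number of moves made from $[-3\delta,3\delta]$ is thus at most $C_0T\delta^2$, where $C_0=(3+b)^2/(2\alpha_0^2)$.

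If $|x_0|>3$ and $|x_S|\le\delta$, at least $\delta/\eta$ such moves occur. Markov's inequality gives

$$
\Pr(|x_0|>3,\ |x_S|\le\delta)\le C_0\eta T\delta .
$$

Take $\delta=\min\{1,c_0/(\eta T)\}$ with $c_0=\Pr(|x_0|>3)/(2C_0)$. If $\delta\ge\eta$, then $\mathcal R\ge\frac12\Pr(|x_0|>3)\,\delta^2$. If $\delta<\eta$, then (6) gives $\mathcal R\ge c'\delta^2$. Combining these bounds with (6) proves (a).

**Progress at $\eta\asymp T^{-1/2}$.** Now assume $1/K\le\eta\sqrt T\le K$. Constants below may depend on $\mu,\omega,K$. Define the *level* $j_t=\lfloor|x_t|/\eta\rfloor$, and let $J_0=\lceil2b/\alpha_0\rceil+1$.

If $j_t\ge J_0$, then (5) shows that $q_t$ has the sign of $x_t$ and that $|q_t|\ge\alpha_0j_t\eta/2$. A move then lowers the level by one. From any lower level, a move raises it by at most one. Thus $\{j_t\le J\}$ is absorbing for every integer $J\ge J_0$.

Call step $t$ *calm* if $|\zeta_t|^2\le8$, an event determined by the past. At a calm step, the conditional mean of $\sqrt B\,\xi_t$ has norm at most $\sqrt8+K$. At level $j\ge J_0$ we also have $\sqrt B|q_t|\ge\alpha_0j/(2K\sqrt S)$. A calm step at such a level is therefore a move with conditional probability at least

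$$
p_j=c_1\min\{1,j^2/S\}
$$

for a constant $c_1\in(0,1]$.

Let $\mathcal E$ be the event that $\sum_{t<S}|z_t|^2\le4S$ and $j_0\le c_1S/16$. Young's convolution inequality gives $\sum_{t<S}|\zeta_t|^2\le\sum_{t<S}|z_t|^2$. On $\mathcal E$, at least $S/2$ steps are therefore calm. Since $S\ge T^{2/3}$ and $\eta S\ge T^{1/6}/K$, chi-squared and Gaussian tail bounds give $\Pr(\mathcal E^c)\le Ce^{-cT^{1/3}}$.

**The final level has an exponential tail.** Fix an integer $J\ge\max\{J_0,16/c_1\}$. Put $\lambda=p_J$ and $\Psi(j)=\sum_{J<i\le j}1/p_i$. Let $H_t$ count the calm steps before time $t$ that start above level $J$.

At such a step, with level $j>J$, we have $\lambda\le p_j$. Using $1-e^{-u}\ge u/2$ on $[0,1]$,

$$
\mathbb E\big[e^{\lambda(\Psi(j_{t+1})-\Psi(j_t))}\mid\text{past}\big]\le1-p_j(1-e^{-\lambda/p_j})\le e^{-\lambda/2}.
$$

At every other step, $\Psi(j_t)$ does not increase. Hence $\exp(\lambda\Psi(j_t)+\lambda H_t/2)$ is a supermartingale given $x_0$.

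If $j_0\le c_1S/16$, then $\Psi(j_0)\le(j_0+S/J)/c_1\le S/8$. On $\mathcal E\cap\{j_S>J\}$, every step starts above level $J$, so $H_S\ge S/2$. For $J\le S$, Markov's inequality gives

$$
\Pr(\mathcal E,\ j_S>J)\le e^{-\lambda S/8}\le e^{-c_1J/8}.
$$

For $J>S$, the probability is zero because $\{j_t\le J\}$ is absorbing. Summing over $J$ gives $\mathbb E[x_S^2;\mathcal E]\le C\eta^2$.

We always have $|x_S|\le|x_0|+(J_0+1)\eta$. By Cauchy–Schwarz, $\mathbb E[x_S^2;\mathcal E^c]\le Ce^{-cT^{1/3}}=O(1/T)$. Finally, $T^{-2}|y_S|^2\le\eta^2\le K^2/T$. Adding the three contributions proves (b). ∎
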